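# Likelihood and Margin Bound the Cost of Missing Features in Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid generative-discriminative training of Bayesian networks rests on the belief that a classifier with high likelihood is robust to missing features. We prove a sharp form of this belief for discrete networks without latent variables, without assuming that the model is correct. Suppose that each conditional probability table has a missing argument with probability at most $\eta$, given the data, and that whether a feature is missing depends on the data only through variables preceding it. If the affected tables are omitted, the expected hinge loss at margin $\gamma$ grows by at most $(K-1)[\eta(\gamma+D)+3]$. Here $K$ is the number of classes and $D$ is the Kullback-Leibler divergence between the data distribution and the model. This holds for every structure. Up to constants, the resulting bound is the population objective of the maximum-likelihood BN-SVM of Peharz et al. (2013), and its leading term cannot be improved. For features missing completely at random, exact marginalization obeys the same bound on perfect structures. On other structures it can fail: with two parents per node, its error can tend to one while the error of omission tends to zero.

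## 1. Introduction

A discriminative classifier is fitted to a single task, which is to predict the class from all features. A generative model is fitted to the joint distribution, and can still be queried when some features are absent. Hybrid methods aim at the accuracy of the former and the flexibility of the latter. They matter when the model is wrong, since otherwise maximum likelihood (ML) asymptotically provides both.

For Bayesian networks (BNs), Peharz et al. (2013) obtained a hybrid method by using the negative log-likelihood as the norm in the maximum margin formulation of Guo et al. (2005). They called it the ML-BN-SVM. They assumed that a more generative classifier is more robust to missing features, and supported this by experiments. Similar behavior was later observed for sum-product networks (Peharz et al., 2018).

The obvious arguments do not explain the effect. Let $D$ be the divergence between the data distribution and the model. By data processing, marginalization has a log-loss within $D$ of the best log-loss on incomplete data. This does not say how large the best loss is, and it is no better than guessing once $D$ exceeds the class entropy. Alternatively, one can read the likelihood literally as an $\ell^1$-norm and apply Markov's inequality. The resulting bound contains the entropy of the data, which typically grows linearly with the number of features even when the model is correct.

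In this paper, we show that the entropy can be removed. Suppose that a two-class network has log-margin at least $\gamma$ on complete data. Let features be missing completely at random, so that each table is affected with probability at most $\eta$. If the affected tables are omitted, then

$$\text{error with missing features}\;\le\;\eta\Big(1+\frac{D}{\gamma}\Big)+\frac{3}{\gamma}. \tag{1}$$

Thus $\gamma/D$ plays the role for missing features that the geometric margin $\gamma/\|\mathbf w\|$ of an SVM plays for perturbed features. The general result covers soft margins, any number of classes, arbitrary structures, sub-normalized parameters, and some mechanisms that are not missing at random. It identifies the trade-off parameter of the ML-BN-SVM as an inverse missing rate.

Two negative results accompany the bound. First, no such bound holds for pairwise Markov networks, even correct ones. This gives a reason to keep a directed, locally normalized model during discriminative training. Second, exact marginalization is not always safe. It satisfies the bound on perfect structures, such as naive Bayes (NB) and tree-augmented naive Bayes (TAN). On other structures it can misclassify almost every sample, while omission remains accurate.

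The closest guarantees that we know assume a correct parametric model. Wager et al. (2014) relate the errors of a linear classifier on complete and thinned documents under a Poisson topic model, using a Gaussian approximation. Reyero Lobo et al. (2024) bound the increase of the Bayes risk under missing features in Gaussian discriminant analysis. Khosravi et al. (2019) and Correia et al. (2020) equip discriminative classifiers with joint distributions in order to marginalize, and the latter prove asymptotic consistency. Other methods train against a specified deletion model (Globerson & Roweis, 2006; Dekel & Shamir, 2008; van der Maaten et al., 2013). The interpretation of SVM norms as robustness to input perturbations is developed by Xu et al. (2009). To our knowledge, no earlier result gives a bound like (1) for misspecified networks.

Section 2 fixes the notation. Section 3 states the main bound, and Section 4 treats marginalization. Section 5 gives lower bounds and counterexamples, and Section 6 concludes. All proofs are in the Appendix.

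## 2. Background and Notation

Let $\mathbf X=(X_0,\dots,X_N)$ be random variables with finitely many states. The class is $C=X_0$, with $K\ge2$ states, and the remaining variables $\mathbf Z$ are the features. We write $\mathbf x=(c,\mathbf z)$. The data follow an arbitrary distribution $P$. Logarithms are natural, and $t_+=\max(t,0)$.

Let $\mathcal G$ be any acyclic directed graph on $\mathbf X$; the class may have parents. The *family* of $X_i$ consists of $X_i$ and its parents $\mathbf{Pa}_i$. A real vector $\boldsymbol\omega$ of log-parameters defines

$$\theta_i(\mathbf x)=\exp\big(\omega^i_{x_i|\mathbf x(\mathbf{Pa}_i)}\big),\qquad Q(\mathbf x)=\prod_{i=0}^N\theta_i(\mathbf x).$$

It is *sub-normalized* if $\sum_{x_i}\theta_i(\mathbf x)\le1$ for all $i$ and all parent states, and *normalized* if equality always holds. The *mass* of a function is its sum over all $\mathbf x$, so a sub-normalized $Q$ has mass at most one.

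The log-margin of a sample is $m(\mathbf x)=\min_{c'\ne c}\log[Q(c,\mathbf z)/Q(c',\mathbf z)]$. For a margin parameter $\gamma>0$, the divergence and the expected slack are

$$D(\boldsymbol\omega)=\mathbb E_P\log\frac{P(\mathbf X)}{Q(\mathbf X)},\qquad \Xi(\boldsymbol\omega)=\mathbb E_P\big(\gamma-m(\mathbf X)\big)_+ .$$

For sub-normalized parameters, $D\ge0$. It is the expected negative log-likelihood minus the entropy of $P$, which does not depend on $\boldsymbol\omega$. The population version of the ML-BN-SVM is therefore the convex problem

$$\min_{\boldsymbol\omega}\; D(\boldsymbol\omega)+\lambda\,\Xi(\boldsymbol\omega)\qquad\text{s.t. }\boldsymbol\omega\text{ is sub-normalized.} \tag{2}$$

At test time, a random set $M\subseteq\{1,\dots,N\}$ of features is missing. Let $T$ be the set of nodes whose family contains a missing feature. We consider the following mechanisms.

**Condition A.** *There are a topological order of $\mathcal G$ and a random seed $\rho$, independent of $\mathbf X$, such that each event $j\in M$ is determined by $\rho$ and the variables preceding $X_j$.*

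We fix this order and write $\mathbf x_{<i}$ for the states of the variables preceding $X_i$. Condition A holds whenever $M$ is independent of $\mathbf X$, that is, when features are *missing completely at random* (MCAR). The events $j\in M$ may be arbitrarily correlated. The condition also allows dependence on earlier features that are themselves missing, and on the class if it comes earlier.

A mechanism has *rate* $\eta\in(0,1]$ if, for every $i$ and every $\mathbf x$, the probability over $\rho$ that $i\in T$ is at most $\eta$. For example, suppose that each node has at most $k$ parents among the features, and that each feature is MCAR with probability at most $\delta$. Then we can take $\eta=\min\{1,(k+1)\delta\}$.

We compare two ways of scoring a candidate class $c'$:

$$\textit{omission: }\prod_{i\notin T}\theta_i(c',\mathbf z),\qquad\qquad \textit{marginalization: }\sum_{\mathbf z_M}Q(c',\mathbf z).$$

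Both use only the observed features, and they coincide for normalized NB. Omission is a partial likelihood in the spirit of Cox (1975). It takes $O(KN)$ table look-ups on any structure.

Let $m_M$ be the log-margin computed from the scores of one of these rules. Its expected slack $\mathbb E(\gamma-m_M)_+$ is denoted by $\Xi^{\rm om}$ or $\Xi^{\rm mar}$. Its error $\Pr(m_M\le0)$, which counts ties as errors, is denoted by $\mathrm{Err}^{\rm om}$ or $\mathrm{Err}^{\rm mar}$.

## 3. The Likelihood as a "Robustness" Norm

A margin is a sum of contributions from the tables. It is fragile when large contributions of both signs nearly cancel. The idea of our proof is that such cancellation can be used to construct a distribution that predicts the data better than $Q$. No distribution can gain more than $D$ in this way.

Identify the classes with $\mathbb Z_K$ and fix a shift $\sigma\in\{1,\dots,K-1\}$. Define $\theta_i'(c,\mathbf z)=\theta_i(c+\sigma,\mathbf z)$ and $Q'=\prod_i\theta'_i$. This is again a sub-normalized network on $\mathcal G$. Put

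$$\ell_i=\log\frac{\theta_i}{\theta_i'},\qquad s=\sum_{i}\ell_i,\qquad A=\sum_{i\in T}\ell_i .$$

Thus $s$ is the margin against the class $c+\sigma$, and $m$ is the minimum of $s$ over all shifts. Omission removes $A$ from $s$.

Under Condition A, the event $i\in T$ is determined by $\rho$ and $\mathbf x_{<i}$. For a fixed seed, call $V(\mathbf x)=\prod_i v_i(x_i|\mathbf x_{<i})$ a *variant* of $Q$ if each $v_i$ is positive, sums to at most one over $x_i$, and equals $\theta_i$ whenever $i\notin T$. A variant need not factorize over $\mathcal G$.

**Lemma 1.** *Let $\boldsymbol\omega$ be sub-normalized, and assume Condition A with rate $\eta$.*

*(a) For a fixed seed, every convex combination of variants is a variant.*

*(b) Let $V^\rho$ be a variant for each seed $\rho$, and let $\beta\in[0,1]$. There is a positive function $U$ of mass at most one such that, at every $\mathbf x$,*

$$\mathbb E_\rho\Big[\beta A+\log\frac{V^\rho}{Q}\Big]=\eta\Big[\beta s+\log\frac UQ\Big]. \tag{3}$$

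Part (a) is the usual sequential form of a Bayesian mixture (Cesa-Bianchi & Lugosi, 2006). Part (b) is a sequential relative of the inequalities of Shearer (Chung et al., 1986) and Finner (1992). Applying it to the mixture of $Q$ and the network that uses $\theta_i'$ exactly on $T$ leads to our main result.

**Theorem 1.** *Let $\mathcal G$ and $P$ be arbitrary, let $\boldsymbol\omega$ be sub-normalized, and assume Condition A with rate $\eta$. For every $\gamma>0$,*

$$\Xi^{\rm om}\;\le\;\Xi+(K-1)\big[\eta\,(\gamma+D)+3\big], \tag{4}$$

$$\mathrm{Err}^{\rm om}\;\le\;P(m<\gamma)+(K-1)\,\eta\,\frac{\gamma/2+D+1}{\log\cosh(\gamma/2)} . \tag{5}$$

Since $\mathrm{Err}^{\rm om}\le\Xi^{\rm om}/\gamma$, bound (4) implies (1). It has the optimal leading term for large margins (Section 5.1). Bound (5) is better for small rates, because its last term vanishes with $\eta$. For $\gamma\ge1$, that term is $O(K\eta(1+D/\gamma))$. Neither bound depends explicitly on the number of features, the number of states, or the size of the parameters.

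Because $D\ge0$, Theorem 1 immediately gives an interpretation of problem (2).

**Corollary 1.** *Let $\lambda>0$ and let $\boldsymbol\omega$ be sub-normalized. For every mechanism satisfying Condition A with rate $\eta\le1/(\lambda(K-1))$,*

$$\Xi^{\rm om}(\boldsymbol\omega)\le\frac{D(\boldsymbol\omega)+\lambda\,\Xi(\boldsymbol\omega)}{\lambda}+\frac\gamma\lambda+3(K-1).$$

Problem (2) involves only complete data and no model of missingness. Nevertheless, it minimizes a bound that holds for all these mechanisms at once, and a smaller $\lambda$ covers higher rates.

Peharz et al. (2013) concentrate on *C1-structures*, in which each child $X$ of the class has a parent $Y$ with $\mathbf{Pa}(X)\subseteq\mathbf{Pa}(Y)\cup\{Y\}$ (Wettig et al., 2003). This ensures that their solution is normalized. Corollary 1 needs no such restriction: on any structure, a sub-normalized solution can be used as it is.

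The divergence $D$ includes the misspecification of the structure, which no choice of parameters removes. For NB with independently missing features, an elementary argument replaces $D$ by the likelihood gap to the ML solution. In exchange, $\gamma$ is replaced by an average log-likelihood ratio.

**Proposition 1.** *Let $\mathcal G$ be NB and $\boldsymbol\omega$ normalized. Let the features be MCAR, independently of each other, with probability $\delta$. Put $\Delta=D(\boldsymbol\omega)-\inf D$, with the infimum over normalized parameters, and $\bar s=\mathbb E_P\max_{c'}\big|\log[Q(\mathbf Z|C)/Q(\mathbf Z|c')]\big|$. Then*

$$\Xi^{\rm om}\le\Xi+(K-1)\big[\delta\,(6\bar s+9\Delta)+\tfrac1{16}\big].$$

## 4. Marginalization in Perfect Structures

When $P=Q$ and features are MCAR, marginalization is Bayes optimal. When $P\ne Q$, it relies on an incorrect posterior over the missing values, and its robustness needs a separate argument. We use the following strengthening of the C1-property.

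**Condition B.** *The graph $\mathcal G$ is perfect: any two parents of the same node are adjacent.*

This holds for NB and TAN, the structures in the experiments of Peharz et al. (2013).

**Theorem 2.** *Let $\mathcal G$ satisfy Condition B, let $\boldsymbol\omega$ be normalized, and let $P$ be arbitrary. For every MCAR mechanism with rate $\eta$, bounds (4) and (5) also hold for $\Xi^{\rm mar}$ and $\mathrm{Err}^{\rm mar}$.*

The reason is that, in a perfect structure, the change caused by summing out the missing features can itself be expressed through variants of $Q$. For other structures we obtain two weaker guarantees.

**Corollary 2.** *Let $\mathcal G$ be arbitrary and $\boldsymbol\omega$ normalized. Let the features be MCAR, each missing with probability at most $\delta>0$.*

*(a) If the moral graph of $\mathcal G$ has treewidth $t$, then (4) and (5) hold for marginalization with $\eta=\min\{1,(t+1)\delta\}$.*

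*(b) In all cases, $\Xi^{\rm mar}\le\Xi^{\rm om}+D+\log K$.*

Thus omission is controlled by the number of parents, and marginalization by the treewidth. Section 5.2 shows that this difference is real.

## 5. Lower Bounds and Counterexamples

### 5.1. Sharpness of the Trade-off

**Theorem 3.** *Let $\gamma>0$ and let $j\ge0$ be an integer. In each case below, there are a normalized NB model, a distribution $P$ with $\Xi=0$, and an MCAR mechanism with rate $\eta$ having the stated properties.*

*(a) For $K\ge2$ and $\eta\le1/((K-1)(j+1))$:*
$$D=j\gamma+\log K+1,\qquad \Xi^{\rm om}=\Xi^{\rm mar}=(K-1)\,\eta\,(\gamma+j\gamma).$$

*(b) For $K=2$ and $\eta\le1/(2j+1)$: $D\le j\gamma+(2j+1)e^{-\gamma}$, and every classifier errs on the incomplete data with probability at least $\eta(1+j)/2$. This includes randomized classifiers that know $P$ and the mechanism.*

As $\gamma\to\infty$, the ratio of the two sides of (4) tends to one in part (a).

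Part (b) is also matched by Theorem 1. For two classes, let $f$ be the log-ratio of the omission scores. Predict the first class with probability $\frac12+\frac f{2\gamma}$, clipped to $[0,1]$. This rule has error at most $\Xi^{\rm om}/(2\gamma)$. When $\Xi=0$, its error is therefore at most

$$\frac\eta2\Big(1+\frac D\gamma\Big)+\frac3{2\gamma}.$$

Hence, for $\Xi=0$, $\eta\le1/(2j+1)$ and $D\le j\gamma+1$, the worst-case Bayes error tends to exactly $\eta(1+j)/2$ as $\gamma\to\infty$. Randomized omission attains this value without knowing $P$ or the mechanism.

### 5.2. Failure of Marginalization

**Theorem 4.** *Let $\gamma>0$ and $\delta,\varepsilon\in(0,1)$. There are a two-class C1-structure with at most two parents per node, normalized parameters $\boldsymbol\omega$, and a distribution $P$ with equally likely classes, such that*

$$\Xi=0,\qquad D(\boldsymbol\omega)\le\gamma+\log(1/\delta)+3,\qquad D(\boldsymbol\omega)\le\inf D+e^{-\gamma}.$$

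*The infimum is over normalized parameters for this structure. If the features are MCAR, independently of each other, with probability $\delta$, then*

$$\mathrm{Err}^{\rm om}\le\delta,\qquad \mathrm{Err}^{\rm mar}\ge1-\delta-\varepsilon .$$

*The lower bound holds for any treatment of ties.*

The size of the network and its state spaces depend on $\gamma,\delta,\varepsilon$. Take $\gamma=1$ and $\varepsilon=\delta\to0$. The mechanism has rate $3\delta$, so the right side of (5) is $O(\delta\log(1/\delta))$. Yet the error of marginalization tends to one. Thus the C1-property cannot replace Condition B.

In the construction, the data satisfy one global constraint that the model does not capture. The wrong class can explain this constraint through any one of many features, provided that this feature is missing. The likelihood pays for the constraint once, while almost every missingness pattern triggers the error.

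The moral graph has treewidth $O(1/(\delta\varepsilon))$. Taking $\varepsilon=1/4$ and $\gamma=\log(1/\delta)$ shows that the linear dependence on $t$ in Corollary 2(a) is necessary.

### 5.3. Markov Networks and Self-Masking

**Proposition 2.** *Let $\gamma,\varepsilon>0$ and $\delta\in(0,1)$. In each setting below, there is a two-class model with $P=Q$ and $P(m<\gamma)\le\varepsilon$, for which every classifier errs on the incomplete data with probability at least $\frac12-\varepsilon$.*

*(a) $Q$ is a pairwise Markov network, and the features are MCAR, independently of each other, with probability $\delta$.*

*(b) $Q$ is NB, and each feature is missing with a probability of at most $\delta$ that depends on the class and on the feature's own value.*

Part (a) shows that small factors do not suffice for Theorem 1 without local normalization. Part (b) shows that Condition A cannot simply be dropped.

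## 6. Conclusion

Under Condition A, the likelihood and the complete-data margin of a discrete BN bound its loss under missing features, for any structure and any data distribution, when the affected tables are omitted. The bound has an optimal leading term, and the population ML-BN-SVM minimizes it. For MCAR features, marginalization has the same guarantee on perfect structures, but not on all C1-structures.

These are worst-case results. They are informative when $(K-1)\eta(1+D/\gamma)$ is small, and they do not say that robustness increases with likelihood on every dataset. They apply to any learned parameter vector through its test likelihood and test slack, but we have not analyzed estimation from finite samples. Models with latent variables are not covered.

## Appendix

Only finitely many maps $\mathbf x\mapsto M$ exist, so we may assume that the seed takes finitely many values. We repeatedly use the following consequence of Jensen's inequality. If a positive function $F$ has mass at most $\kappa$, then

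$$\mathbb E_P\log\frac FQ=D+\mathbb E_P\log\frac FP\le D+\log \kappa. \tag{6}$$

Also, a product of factors $v_i(x_i|\mathbf x_{<i})$, each summing to at most one over $x_i$, has mass at most one. This follows by summing in reverse order.

*Proof of* **Lemma 1.** (a) Let $V=\sum_k t_kV^k$, where $V^k=\prod_iv_i^k$. Then $V=\prod_i v_i$ by telescoping, with

$$v_i=\frac{\sum_k t_k\big(\prod_{j\text{ before }i}v^k_j\big)\,v_i^k}{\sum_k t_k\prod_{j\text{ before }i}v^k_j}.$$

This is a convex combination of the $v_i^k$ with weights depending only on $\mathbf x_{<i}$. Hence it sums to at most one over $x_i$, and it equals $\theta_i$ when $i\notin T$.

(b) Let $\eta_i=\Pr_\rho(i\in T)\le\eta$, which is a function of $\mathbf x_{<i}$. Define $u_i(x_i|\mathbf x_{<i})$ by

$$\eta\log u_i=\mathbb E_\rho\big[\mathbb 1(i\in T)\log v_i^\rho\big]+(\eta-\eta_i)\big[\beta\log\theta_i'+(1-\beta)\log\theta_i\big].$$

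Then $u_i$ is a weighted geometric mean of the $v_i^\rho$, $\theta'_i$ and $\theta_i$. The weights sum to one and do not depend on $x_i$. By the inequality of arithmetic and geometric means, $\sum_{x_i}u_i\le1$. So $U=\prod_iu_i$ has mass at most one.

Since $v_i^\rho=\theta_i$ for $i\notin T$, subtracting $\eta\log\theta_i$ gives

$$\eta\log\frac{u_i}{\theta_i}=\mathbb E_\rho\log\frac{v_i^\rho}{\theta_i}-\beta(\eta-\eta_i)\ell_i .$$

Summing over $i$ and using $\mathbb E_\rho A=\sum_i\eta_i\ell_i$ yields (3). □

*Proof of* **Theorem 1.** Fix a shift $\sigma$. Let $s_M$ be the log-ratio of the scores of $c$ and $c+\sigma$ when $M$ is missing. Define

$$B=s-s_M,\qquad L=e^{-A},\qquad W=e^{-B},\qquad R=L/W .$$

The function $QL=\prod_{i\notin T}\theta_i\prod_{i\in T}\theta_i'$ is a variant. We use only the following property of the scoring rule:

> (★) For every seed, $QR$ and $QW$ are variants, and $Qe^{-s_M}$ has mass at most one.

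For omission, $B=A$, so $R=1$ and $W=L$. Moreover, $Qe^{-s_M}=\prod_{i\notin T}\theta_i'\prod_{i\in T}\theta_i$, where the choice of the $i$-th factor depends only on $\rho$ and $\mathbf x_{<i}$. Hence (★) holds.

*Step 1: pointwise bounds.* We have

$$\frac{1+e^B}2=e^{A}\,\frac{L+R}2,\qquad 
\cosh\frac B2=e^{A/2}\sqrt R\;\frac{1+W}2\le e^{A/2}\,\frac{1+R+W+L}4,$$

where we used $\sqrt R\le(1+R)/2$ and $RW=L$. By (★) and Lemma 1(a), both $Q(L+R)/2$ and $Q(1+R+W+L)/4$ are variants. Apply Lemma 1(b) to them with $\beta=1$ and $\beta=1/2$, respectively. Since $B_+\le\log(1+e^B)$, we obtain $U_1,U_2$ of mass at most one such that, at every $\mathbf x$,

$$\mathbb E_\rho B_+\le\eta\Big(s+\log\frac{U_1}Q\Big)+\log2, \tag{7}$$

$$\mathbb E_\rho\log\cosh\frac B2\le\eta\Big(\frac s2+\log\frac{U_2}Q\Big). \tag{8}$$

*Step 2: the slack.* Let $U_3=Q\,\mathbb E_\rho e^{-s_M}$, which has mass at most one by (★). Put

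$$y=\log\frac{Q+U_1+U_3}{Q}\ge0,\qquad \zeta=\big(\min(s,\gamma)-s_M\big)_+ .$$

By (6), $\mathbb E_P\,y\le D+\log3$. We claim that, at every $\mathbf x$,

$$\mathbb E_\rho\,\zeta\le\eta(\gamma+y)+\log2+1. \tag{9}$$

If $s\le\gamma$, then $\zeta=B_+$, and (7) gives the claim.

If $s>\gamma$, then $\zeta=(B-s+\gamma)_+$. As a function of $B$, this is convex, vanishes for $B\le0$, equals $\gamma+y$ at $B=s+y$, and has slope one beyond that point. Therefore

$$\zeta\le\frac{\gamma+y}{s+y}\,B_++(B-s-y)_+ .$$

By (7), the first term has expectation at most $\eta(\gamma+y)+\log2$. The second is at most $e^{-s_M-y}$, whose expectation is $e^{-y}U_3/Q\le1$. This proves (9).

Averaging (9) over $P$ gives $\mathbb E\,\zeta\le\eta(\gamma+D)+3$, because $\log6+1<3$. For each shift, $(\gamma-s_M)_+\le(\gamma-s)_++\zeta$. Taking the maximum over the $K-1$ shifts gives

$$(\gamma-m_M)_+\le(\gamma-m)_++\sum_\sigma\zeta^\sigma, \tag{10}$$

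and (4) follows.

*Step 3: the error.* If $m\ge\gamma$ and $m_M\le0$, then $B\ge s\ge\gamma$ for some shift. Fix a shift and a point $\mathbf x$ with $s\ge\gamma$. Since $\log\cosh\ge0$, Markov's inequality and (8) give

$$\Pr_\rho(B\ge s)\le\eta\,\frac{s/2+\log(1+U_2/Q)}{\log\cosh(s/2)}\le\eta\,\frac{\gamma/2+\log(1+U_2/Q)}{\log\cosh(\gamma/2)} .$$

The second inequality holds because $\log\cosh t$ and $(\log\cosh t)/t$ increase for $t>0$. By (6), $\mathbb E_P\log(1+U_2/Q)\le D+\log2$. A union bound over the shifts proves (5). □

*Proof of* **Proposition 1.** Fix a shift, and put $s_1=\sum_{i\ge1}\ell_i$ and $\psi(\ell)=\min(\ell^2,|\ell|)$. Here $B=A$ is a sum of independent terms with total mean $\delta s_1$. Bound the centered terms with $|\ell_i|>1$ by the triangle inequality, and the others by their variance. This gives

$$\mathbb E_\rho B_+\le\delta|s_1|+\tfrac12\mathbb E_\rho|B-\delta s_1|
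\le\delta|s_1|+\delta\sum_{|\ell_i|>1}|\ell_i|+\tfrac12\Big(\delta\sum_{|\ell_i|\le1}\ell_i^2\Big)^{1/2},$$

where the sums run over $i\ge1$. Since $\frac12\sqrt v\le v+\frac1{16}$, the right side is at most $\delta|s_1|+\delta\sum_{i\ge1}\psi(\ell_i)+\frac1{16}$.

We have $\psi(\ell)\le9\log\cosh(\ell/2)$. Indeed, this holds at $|\ell|=1$, while $(\log\cosh t)/t$ increases and $(\log\cosh t)/t^2$ decreases for $t>0$. Furthermore,

$$\sum_{i\ge1}\log\cosh\frac{\ell_i}2=\frac{s_1}2+\log\frac{\tilde Q}Q,$$

where $\tilde Q$ is the NB model with class table $\theta_0$ and feature tables $(\theta_i+\theta_i')/2$. By definition of $\Delta$, $\mathbb E_P\log(\tilde Q/Q)\le\Delta$. Hence $\mathbb E B_+\le\delta(6\bar s+9\Delta)+\frac1{16}$. The result follows from (10) and $\zeta\le B_+$. □

*Proof of* **Theorem 2.** It suffices to verify (★) for marginalization. We take $M$ itself as the seed, so that $M$ and $T$ are fixed sets. A bar denotes summation over $\mathbf x_M$. Then $Qe^{-s_M}=Q\,\overline{Q'}/\overline Q$, which has mass one.

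Let $g=\prod_{i\in T}\theta_i$ and $g'=\prod_{i\in T}\theta'_i$. The remaining factors do not depend on $\mathbf x_M$, so

$$R=\frac{\overline{g'}}{\overline g},\qquad W=\frac{g'/\overline{g'}}{g/\overline g}. \tag{11}$$

Split $M$ into its connected components $S$ in the skeleton of $\mathcal G$. Let $T_S$ consist of $S$ and its children. By Condition B, every family is a clique, so it meets at most one component. Hence the sets $T_S$ partition $T$, and $g_S=\prod_{i\in T_S}\theta_i$ depends on $\mathbf x_M$ only through $\mathbf x_S$. The same holds for $g_S'$. Consequently, $R=\prod_SR_S$ and $W=\prod_SW_S$, where $R_S,W_S$ are defined as in (11) from $g_S,g'_S$, with the bar now summing over $\mathbf x_S$.

Let $O_S$ be the set of nodes outside $T_S$ that are parents of nodes in $T_S$. We claim that *every node of $O_S$ precedes every node of $T_S$.*

Let $o\in O_S$. It shares a family with some $v\in S$, so it is adjacent to $v$. It is not a child of $S$, and thus $o\to v$. Let $r$ be the first node of $S$ in the order, and take a shortest path from $r$ to $v$ within $S$. This path has no collider, since the two parents of a collider would be adjacent and would shorten the path. Its first edge, if any, points away from $r$. Hence the path is directed from $r$ to $v$.

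If $v'\to v$ is its last edge, then $o$ and $v'$ are both parents of $v$, so they are adjacent. Again, $o\to v'$. Repeating this along the path gives $o\to r$. No node of $T_S$ precedes $r$, which proves the claim.

Both $g_S$ and $g_S'$ are conditional distributions of $\mathbf x_{T_S}$ given $\mathbf x_{O_S}$. So are

$$g_SR_S=\frac{g_S}{\overline{g_S}}\;\overline{g'_S}\qquad\text{and}\qquad g_SW_S=\frac{g'_S}{\overline{g'_S}}\;\overline{g_S},$$

as one sees by summing first over $\mathbf x_S$ and then over $\mathbf x_{T_S\setminus S}$. Expand either of them by the chain rule in the topological order. The factor for $i\in T_S$ is conditioned on $O_S$ and on earlier nodes of $T_S$. By the claim, all of these precede $i$. Multiplying over the components, and by $\prod_{i\notin T}\theta_i$, shows that $QR$ and $QW$ are variants. □

*Proof of* **Corollary 2.** (a) The moral graph has a chordal supergraph whose cliques have at most $t+1$ nodes, and $Q$ factorizes over these cliques. A positive distribution that factorizes over the cliques of a chordal graph is a BN on a perfect orientation of that graph (Lauritzen, 1996). The divergence, the margins and marginalization depend only on $Q$. Apply Theorem 2 to this representation.

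(b) Formula (11) holds for any structure. It shows that $QR$ has the same mass as $QL$, namely one. For each shift, the marginalized margin equals the omission margin minus $\log R^\sigma$. The slack of marginalization therefore exceeds that of omission by at most $\log(1+\sum_\sigma R^\sigma)$. Apply (6) with $\kappa=K$ for each $M$. □

*Proof of* **Theorem 3.** Both models have binary features and a uniform class table.

(a) Let $N=(K-1)(j+1)+1$ and $p=e^{-1/N}$. For each class $c'\ne0$, introduce $j+1$ features that equal $1$ with probability $pe^{-\gamma}$ under $c'$, and with probability $p$ under the other classes. The last feature equals $1$ with probability $pe^{-j\gamma}$ under class $0$, and with probability $p$ otherwise.

Let $P$ be the point mass at class $0$ with all features equal to $1$. Then $m=\gamma$ and $D=j\gamma+\log K+1$. Let $M$ equal each of the first $N-1$ singletons with probability $\eta$, and let it be empty otherwise. Whenever $M$ is nonempty, $m_M=0$. The expected slack is therefore $(N-1)\eta\gamma$.

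(b) Let $N=2j+1$, and let each feature equal the class with model probability $1/(1+e^{-\gamma})$. Let $P$ be uniform on the states in which exactly $j+1$ features equal the class. Then $m=\gamma$ and

$$D=j\gamma+N\log(1+e^{-\gamma})-\log\binom Nj\le j\gamma+Ne^{-\gamma}.$$

Let $M$ equal each singleton with probability $\eta$, and let it be empty otherwise. With probability $(j+1)\eta$, a feature that equals the class is missing, and the observed features are evenly split. Each class then has exactly one completion in the support of $P$, so both classes have posterior probability $1/2$. □

*Proof of* **Theorem 4.** We first allow zero probabilities. Let

$$n=\lceil8/(\delta\varepsilon)\rceil,\qquad q=\lfloor2e^{\gamma+1}/\delta\rfloor+1 .$$

*The network.* The class is uniform. It has a binary child $X_*$ that equals $C$ with probability $1/(1+e^{-\gamma})$. The other features are as follows.

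- There are $n$ *sources* $Y_a=(f_a,u_a)$, each with parents $C$ and $X_*$. Here $f_a\in\{0,1\}$ is a flag and $u_a=(u_{ab})_{b\ne a}\in\mathbb Z_q^{n-1}$. Write $|u_a|=\sum_bu_{ab}\in\mathbb Z_q$. If $C=X_*$, then $f_a=0$. Otherwise, $f_a=1$ with probability $1/n$. Given $f_a=0$, the vector $u_a$ is uniform. Given $f_a=1$, it is uniform subject to $|u_a|=0$.
- For each unordered pair $\{a,b\}$, there is a feature with parents $Y_a,Y_b$, given by
$$Y_{ab}=u_{ab}+u_{ba}-f_a|u_b|-f_b|u_a|\in\mathbb Z_q.$$
- Each $Y_{ab}$ has $r$ children that copy it, where $\binom n2\delta^{r+1}\le\varepsilon/2$.

Every node has at most two parents. The children of the class are $X_*$ and the sources, so this is a C1-structure. Its moral graph has treewidth $n+1$.

*The data.* Let $\Sigma=\sum_{a<b}Y_{ab}$, and let $P$ be $Q$ conditioned on $C=X_*$ and $\Sigma=0$. Without flags, $\Sigma=\sum_a|u_a|$ is uniform. Hence

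$$D=\log q+\log(1+e^{-\gamma})<\gamma+\log(1/\delta)+3 .$$

On the support of $P$, we have $m=\gamma-n\log(1-1/n)>\gamma$.

Under $P$, each source is unflagged and uniform given its parents. Thus all tables except that of $X_*$ agree with the conditional distributions of $P$ on the parent states that occur. The excess of $D$ over its infimum is therefore $\log(1+e^{-\gamma})<e^{-\gamma}$.

*Omission.* If $X_*$ is observed, its table contributes $\gamma$ to the margin. No table contributes a negative amount. So $\mathrm{Err}^{\rm om}\le\delta$.

*Marginalization.* Fix $a$, and fix unflagged values of all other sources. If $f_a=0$, the vector $(Y_{ab})_{b\ne a}$ is uniform on $\mathbb Z_q^{n-1}$. If $f_a=1$, it is uniform on a coset of the zero-sum subgroup. On this coset,

$$\Sigma=\sum_b|u_b|-\sum_{b\ne a}|u_b|=|u_a|=0 .$$

Now consider an observation of the sources, pair features and copies that excludes $Y_a$ and implies $\Sigma=0$. By the above, it is exactly $q$ times as likely when only $a$ is flagged as when no source is flagged.

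Suppose that the following three events occur:

1. $X_*$ is observed.
2. Each $Y_{ab}$ is observed directly or through a copy.
3. At least $\delta n/2$ sources are missing.

They fail with probabilities at most $\delta$, $\varepsilon/2$ and $4/(\delta n)\le\varepsilon/2$, the last by Chebyshev's inequality. When they occur, the observation implies $\Sigma=0$. In the score of the wrong class, keep only the terms in which exactly one source is flagged and this source is missing. This gives

$$\frac{\text{score of the wrong class}}{\text{score of the true class}}\ge e^{-\gamma}\cdot\frac{\delta n}2\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}q\ge\frac{\delta q}{2e^{\gamma+1}}>1 .$$

*Positivity.* Keep $P$ fixed, and mix each table containing zeros with a small multiple of the uniform table. For every $(c,\mathbf z)$ in the support of $P$, both classes have positive model probability at $\mathbf z$. So $D$ and all the margins above are continuous in the mixing weight. The finitely many strict inequalities persist when this weight is small enough. □

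*Proof of* **Proposition 2.** (a) Let $N$ be odd, let $c,z_i\in\{\pm1\}$, and take

$$Q(c,\mathbf z)\propto\exp\Big(-\tau\big(\textstyle\sum_iz_i-c\big)^2\Big).$$

This is a pairwise Markov network. As $\tau\to\infty$, it converges to the uniform distribution $Q_\infty$ on $\{\sum_iz_i=c\}$, and its margin on this set is $4\tau$.

Suppose that $r$ features are missing and that the observed ones sum to $y$. Counting completions shows that the posterior odds under $Q_\infty$ are $(r+1+y):(r+1-y)$. Under $Q_\infty$ we have $\mathbb E z_iz_k=-1/N$ for $i\ne k$. So, given $M$, the sum of the missing features has second moment at most $r$. This sum equals $c-y$. As $N\to\infty$, we have $r\to\infty$, and hence $y/(r+1)\to0$, in probability. The Bayes error therefore tends to $1/2$. Choose first $N$ and then $\tau$ large enough.

(b) Let each of $N$ binary features equal the uniform class with probability $1/(2-\delta)>1/2$. By the law of large numbers, $P(m<\gamma)\to0$ as $N\to\infty$. Delete each feature that equals the class independently with probability $\delta$. Under either class, a feature is then observed as $0$ and as $1$ with the same probability $(1-\delta)/(2-\delta)$. The observation is thus independent of the class. □
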